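# When Is One Conjunctive Query Enough in Ontology-Mediated Querying?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology-mediated query (OMQ) is semantically tree-like if it is equivalent to an OMQ whose actual query is a union of conjunctive queries (CQs) of small tree width. We ask when, over a finite data schema, the union can be replaced by a single CQ. The answer depends on whether the ontology may be changed. If it may, then in $\mathcal{ELHI}_\bot$ and in DL-Lite$^{\mathcal R}$ the union is never needed for CQ-based OMQs and tree width $k\ge 2$. This rests on a characterization of the unions that an $\mathcal{ELHI}$-ontology can absorb: for connected CQs, the only obstruction is the parity of walks. In $\mathcal{EL}$, a CQ-based OMQ can be equivalent to a union of tree width 1 and still require a single CQ of arbitrarily large tree width. This answers a question of Barceló, Feier, Lutz and Pieris. If the ontology must be kept, then the existence of an equivalent CQ of tree width $k$ is undecidable for every $k\ge1$, both in $\mathcal{EL}$ and in DL-Lite$^{\mathcal R}$, although the same problem for unions is decidable.

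## I. Introduction

An ontology-mediated query (OMQ) combines an ontology, a schema that lists the symbols allowed in the data, and an actual query. The ontology is often written in a description logic (DL). The actual query is usually a conjunctive query (CQ) or a union of CQs (UCQ).

By Grohe's theorem, and unless $\mathrm{FPT}=\mathrm W[1]$, a recursively enumerable class of CQs of bounded arity is tractable exactly if its members are equivalent to CQs of bounded tree width [11]. Barceló, Feier, Lutz and Pieris proved a counterpart for fixed-parameter tractability of OMQs over the DL $\mathcal{ELHI}_\bot$ [1]. In their criterion, called *UCQ$_k$-equivalence*, Grohe's single CQ becomes a union of CQs of tree width $k$. The later extensions to guarded rules also use unions [2], [9]. UCQ$_k$-equivalence is decidable, and it does not depend on whether the ontology may be changed [1].

Much less is known about the literal analogue of Grohe's condition, *CQ$_k$-equivalence*. For CQ-based OMQs, the two notions agree when all symbols are allowed in the data. For restricted schemas, [1] separates them in $\mathcal{ELI}$ when $k=1$ and the ontology is kept, and asks whether they agree in $\mathcal{EL}$. It proves lower bounds for deciding CQ$_k$-equivalence over such schemas, but no upper bound.

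We study two questions that, to our knowledge, have not been considered: *which unions can be moved into the ontology, and can one decide whether a single tree-like CQ suffices?* For finite schemas, we prove the following.

1. For CQ-based OMQs in $\mathcal{ELHI}_\bot$ or DL-Lite$^{\mathcal R}$ and $k\ge2$, CQ$_k$-equivalence coincides with UCQ$_k$-equivalence if the ontology may be changed. It is therefore 2ExpTime-complete and $\Pi^p_2$-complete, respectively. The coincidence fails for $k=1$ (Section III).
2. In $\mathcal{EL}$, there are UCQ$_1$-equivalent CQ-based OMQs for which a single CQ needs arbitrarily large tree width, even under a new ontology from $\mathcal{ELH}^{dr}_\bot$ (Section IV).
3. If the ontology must be kept, then CQ$_k$-equivalence is undecidable for every $k\ge1$, already for Boolean CQ-based OMQs in $\mathcal{EL}$ and in DL-Lite$^{\mathcal R}$ (Section V).

Behind Point 1 is a decidable characterization of the UCQ-based OMQs in $\mathcal{ELHI}$ that can be expressed with one CQ. It says something even about plain UCQs. The query "there is an $r$-cycle of length 3 or an $s$-cycle of length 5" is the rewriting of a single CQ under a DL-Lite$^{\mathcal R}$-ontology. If 5 is replaced with 4, then no $\mathcal{ELHI}$-ontology and no CQ will do.

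Our constructions draw on earlier ideas. Bienvenu et al. use ontologies of depth two, and subqueries that fold into the anonymous part in conflicting ways, to prove lower bounds on the size of rewritings [5]. We use that mechanism to reproduce a given union on all databases while preserving its tree width. Forcing a query into several chases at once is the idea behind [1, Prop. 4]. It also underlies the undecidability of concept separability in $\mathcal{ELI}$ [10], which is the closest relative of our reduction for DL-Lite$^{\mathcal R}$.

Botoeva et al. show that inseparability of $\mathcal{ALC}$ knowledge bases is undecidable for CQs and decidable for UCQs [6]. From them we take the idea of matching one path query at two offsets. Since $\mathcal{EL}$ has no disjunction, the choice of the database has to play its role. Finally, semantic acyclicity of CQs under *integrity constraints* is undecidable for full rules, but decidable for guarded ones [3]. Our ontologies are expressible by guarded rules, and it is the restricted schema that causes undecidability.

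## II. Preliminaries

### A. Databases and Queries

A *database* is a finite non-empty set of facts $A(a)$ and $r(a,b)$, where $A$ is a concept name and $r$ a role name. An *interpretation* is a possibly infinite database. A *role* is a role name $r$ or its inverse $r^-$, and $r^-(a,b)$ stands for $r(b,a)$. A *schema* $\mathbf S$ is a set of names, and an $\mathbf S$-database uses only these names. **All schemas in this paper are finite.**

CQs contain neither constants nor equalities, and we view them as databases when convenient. The CQs in a UCQ have the same answer variables. The graph $\Gamma(p)$ of a CQ $p$ has the variables as vertices and an edge $\{y,y'\}$ whenever $p$ has an atom $r(y,y')$. This edge is a loop if $y=y'$. Connectedness and components refer to $\Gamma(p)$. As in [1], the *tree width* of $p$ is that of the subgraph induced by the quantified variables, ignoring loops. CQ$_k$ denotes the CQs of tree width at most $k$, and UCQ$_k$ their unions.

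The class of loop-free graphs of tree width at most $k\ge 1$ is closed under minors, subdivision of edges, and adding an edge between different components. The vertices of such a graph can be ordered so that each has at most $k$ earlier neighbors. The graph can thus be properly colored from any lists of size $k+1$.

### B. Description Logics and Ontology-Mediated Queries

$\mathcal{ELI}$-concepts are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$, where $r$ is a role. $\mathcal{EL}$-concepts use no inverse roles. We consider the following ontology languages, with the usual semantics.

- $\mathcal{ELHI}_\bot$ has inclusions $C\sqsubseteq D$ and $C\sqsubseteq\bot$ for $\mathcal{ELI}$-concepts $C,D$, and inclusions between roles. $\mathcal{ELHI}$ is its fragment without $\bot$.
- $\mathcal{EL}$ has only inclusions between $\mathcal{EL}$-concepts. $\mathcal{ELH}^{dr}_\bot$ adds inclusions between role names, $C\sqsubseteq\bot$, and $\exists r^-.\top\sqsubseteq C$, for $\mathcal{EL}$-concepts $C$.
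- DL-Lite$^{\mathcal R}$ has inclusions between roles, $B_1\sqsubseteq B_2$, and $B_1\sqcap\dots\sqcap B_n\sqsubseteq\bot$, where each $B_i$ is $\top$, a concept name, or $\exists r.\top$ with $r$ a role. We leave out role disjointness, so that this is a fragment of $\mathcal{ELHI}_\bot$.

An OMQ is a triple $Q=(\mathcal O,\mathbf S,q)$. It belongs to $(\mathcal L,\mathcal Q)$ if $\mathcal O$ is an $\mathcal L$-ontology and $q\in\mathcal Q$. For an $\mathbf S$-database $\mathcal D$ and a tuple $\mathbf a$ of its constants, $\mathcal D\models Q(\mathbf a)$ means that $q(\mathbf a)$ holds in all models of $\mathcal O$ that contain $\mathcal D$. If there is no such model, then $\mathcal D$ is *inconsistent* with $\mathcal O$ and every tuple is an answer. Containment ($\subseteq$) and equivalence ($\equiv$) of OMQs refer to all $\mathbf S$-databases. An OMQ is *empty* if it has no answer on any consistent $\mathbf S$-database. Containment between OMQs from $(\mathcal{ELHI}_\bot,\mathrm{UCQ})$ with the same ontology and schema is decidable; see [4] and [1, Sect. VI].

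The *chase* $\mathsf{ch}_{\mathcal O}(\mathcal D)$ is built in rounds. Each round applies all role inclusions and, for each $C\sqsubseteq D$ with $D\ne\bot$, attaches a fresh tree representing $D$ to every instance of $C$. We use the following standard properties [1].

- **(C1)** $\mathcal D$ is inconsistent iff the chase contains an instance of some $C$ with $C\sqsubseteq\bot\in\mathcal O$. Otherwise, $\mathcal D\models Q(\mathbf a)$ iff $q(\mathbf a)$ holds in the chase.
- **(C2)** The chase commutes with disjoint unions, and homomorphisms between databases extend to their chases.
- **(C3)** The fresh constants form loop-free trees below the constants of $\mathcal D$. A binary fact on constants of $\mathcal D$ is derived by role inclusions from a fact of $\mathcal D$ on the same constants. For $\mathcal{ELH}^{dr}_\bot$-ontologies, all other binary facts lead from a parent to a child.

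### C. Semantic Tree-Likeness

An OMQ $Q=(\mathcal O,\mathbf S,q)$ is *CQ$_k$-equivalent in $\mathcal L$* if it is equivalent to some $(\mathcal O',\mathbf S,q')\in(\mathcal L,\mathrm{CQ}_k)$. It is *CQ$_k$-equivalent while preserving the ontology* if one can take $\mathcal O'=\mathcal O$. The notions for UCQ$_k$ are defined in the same way. By Point 1 below, $\mathcal L$ need not be mentioned for them.

**Theorem 1** ([1, Cor. 1 and Sect. VI]). *Let $k\ge1$.*

1. *If an OMQ from $(\mathcal{ELHI}_\bot,\mathrm{UCQ})$ is UCQ$_k$-equivalent in $\mathcal{ELHI}_\bot$, then it is UCQ$_k$-equivalent while preserving the ontology.*
2. *UCQ$_k$-equivalence is ExpTime-complete for $(\mathcal{EL},\mathrm{CQ})$, 2ExpTime-complete for $(\mathcal{ELHI}_\bot,\mathrm{CQ})$, and $\Pi_2^p$-complete for $(\text{DL-Lite}^{\mathcal R},\mathrm{CQ})$.*

## III. Changing the Ontology

The main result of this section is that a new ontology can take over the work of the union.

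**Theorem 2.** *Let $\mathcal L$ be $\mathcal{ELHI}_\bot$ or DL-Lite$^{\mathcal R}$, and let $Q=(\mathcal O,\mathbf S,q)\in(\mathcal L,\mathrm{CQ})$. Assume that $k\ge2$, or that $k=1$ and $\Gamma(q)$ is bipartite. Then $Q$ is CQ$_k$-equivalent in $\mathcal L$ iff it is UCQ$_k$-equivalent.*

Theorem 1 now gives the exact complexity.

**Corollary 1.** *For $k\ge2$, deciding whether an OMQ from $(\mathcal L,\mathrm{CQ})$ is CQ$_k$-equivalent in $\mathcal L$ is 2ExpTime-complete for $\mathcal L=\mathcal{ELHI}_\bot$ and $\Pi^p_2$-complete for $\mathcal L=\text{DL-Lite}^{\mathcal R}$.*

We obtain Theorem 2 by determining which unions can be absorbed. A connected CQ $p$ is *odd* if $\Gamma(p)$ is not bipartite, where a loop counts as an odd cycle. Two connected CQs with the same answer variables have the same *parity type* if both are odd, or if they have proper 2-colorings that agree on the answer variables. A UCQ is *uniform* if its CQs are connected and have the same parity type.

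A *uniform decomposition* of $Q=(\mathcal O,\mathbf S,q)$ consists of pairwise variable-disjoint uniform UCQs $u_1,\dots,u_m$ such that $Q\equiv(\mathcal O,\mathbf S,u_1\wedge\dots\wedge u_m)$. We require that every CQ in the $u_\ell$ is a component of a CQ in $q$, up to renaming quantified variables.

**Theorem 3.** *For a non-empty OMQ $Q\in(\mathcal{ELHI},\mathrm{UCQ})$, the following are equivalent:*

1. *$Q$ is equivalent to an OMQ from $(\mathcal{ELHI},\mathrm{CQ})$;*
2. *$Q$ has a uniform decomposition.*

*These conditions are decidable. If they hold and $Q$ is UCQ$_k$-equivalent with $k\ge2$, then $Q$ is CQ$_k$-equivalent in $\mathcal{ELHI}$.*

**Corollary 2.** *Let $q$ be a union of connected CQs over $\mathbf S$, none contained in another. Then $(\emptyset,\mathbf S,q)$ is equivalent to an OMQ from $(\mathcal{ELHI},\mathrm{CQ})$ iff $q$ is uniform. In that case, an equivalent OMQ from $(\text{DL-Lite}^{\mathcal R},\mathrm{CQ})$ can be computed in polynomial time.*

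**Example 1.** The union of $r(x,y)$ and an $s$-path of length 3 from $x$ to $y$ is uniform, and can thus be absorbed. With a path of length 2, it cannot.

### A. The Parity Obstruction

The *double cover* $\mathcal I\times K_2$ of an interpretation $\mathcal I$ consists of the facts $A((d,b))$ for $A(d)\in\mathcal I$ and $r((d,b),(d',1-b))$ for $r(d,d')\in\mathcal I$, where $b\in\{0,1\}$. It has no loops.

**Lemma 1.** *Let $\mathcal O$ be an $\mathcal{ELHI}_\bot$-ontology and $\mathcal D$ an $\mathbf S$-database.*

1. *$\mathsf{ch}_{\mathcal O}(\mathcal D\times K_2)$ and $\mathsf{ch}_{\mathcal O}(\mathcal D)\times K_2$ coincide up to renaming fresh constants. In particular, $\mathcal D$ is consistent iff $\mathcal D\times K_2$ is.*
2. *Let $\mathcal D$ be consistent, and let $P=(\mathcal O,\mathbf S,p)$ for a CQ $p(x_1,\dots,x_n)$. Then $\mathcal D\times K_2\models P((a_1,b_1),\dots,(a_n,b_n))$ iff $\mathcal D\models P(a_1,\dots,a_n)$ and $\Gamma(p)$ has a proper 2-coloring that maps each $x_j$ to $b_j$.*

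**Proof.** An $\mathcal{ELI}$-concept holds at $(d,b)$ in $\mathcal I\times K_2$ iff it holds at $d$ in $\mathcal I$. The double cover of a tree attached to $d$ consists of two copies of that tree, attached to $(d,0)$ and $(d,1)$. Applying a role inclusion also commutes with taking the double cover. Point 1 follows by induction on the rounds and (C1). For Point 2, note that a homomorphism to $\mathcal I\times K_2$ is a homomorphism to $\mathcal I$ paired with a proper 2-coloring. ∎

**Lemma 2.** *Let $Q=(\mathcal O,\mathbf S,q)\in(\mathcal{ELHI}_\bot,\mathrm{UCQ})$ be non-empty and equivalent to $Q'=(\mathcal O',\mathbf S,q')\in(\mathcal{ELHI}_\bot,\mathrm{CQ})$. Assume that the same $\mathbf S$-databases are consistent with $\mathcal O$ and with $\mathcal O'$. Then $Q$ has a uniform decomposition in which every $u_\ell$ has the parity type of a component of $q'$.*

**Proof.** It suffices to consider consistent databases, and these are closed under disjoint unions and double covers. Write $Q[p]$ for $(\mathcal O,\mathbf S,p)$. Let $q'_1(\mathbf x_1),\dots,q'_m(\mathbf x_m)$ be the components of $q'$, and put $Q'_\ell=(\mathcal O',\mathbf S,q'_\ell)$. If $m>1$, we may assume that no Boolean component can be deleted without changing the answers of $Q'$. We fix $\ell$ and find a suitable $u_\ell$ with $Q[u_\ell]\equiv Q'_\ell$.

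If $m>1$, choose a database $\mathcal E$ on which the conjunction of the $Q'_j$ with $j\ne\ell$ has an answer $\mathbf b$. If $q'_\ell$ is Boolean, choose $\mathcal E$ so that also $\mathcal E\not\models Q'_\ell$. If $m=1$, omit $\mathcal E$ and $\mathbf b$ from what follows.

*Claim.* If $\mathcal D\models Q'_\ell(\mathbf a)$, then some CQ in $q$ has a component $p$ with answer variables $\mathbf x_\ell$ such that $\mathcal D\models Q[p](\mathbf a)$ and $Q[p]\subseteq Q'_\ell$.

We have $\mathcal D\uplus\mathcal E\models Q(\mathbf a,\mathbf b)$. Take a witnessing homomorphism from a CQ in $q$, and let $p_1,\dots,p_s$ be the components that it maps to $\mathsf{ch}_{\mathcal O}(\mathcal D)$. Together, their answer variables are exactly $\mathbf x_\ell$. Whenever $\mathcal D_j\models Q[p_j](\mathbf a_j)$ for $1\le j\le s$, the database $\mathcal D_1\uplus\dots\uplus\mathcal D_s\uplus\mathcal E$ satisfies $Q(\mathbf a_1,\dots,\mathbf a_s,\mathbf b)$, and hence $Q'_\ell(\mathbf a_1,\dots,\mathbf a_s)$. Since $q'_\ell$ is connected, this is witnessed in the chase of a single summand. That summand cannot be $\mathcal E$.

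If $\mathbf x_\ell$ is non-empty, it follows that one $p_j$ contains all of $\mathbf x_\ell$. Varying $(\mathcal D_j,\mathbf a_j)$ then shows $Q[p_j]\subseteq Q'_\ell$. If $\mathbf x_\ell$ is empty and no $Q[p_j]$ is contained in $Q'_\ell$, then choosing each $\mathcal D_j$ as a counterexample gives a contradiction. This proves the claim.

Let $u_\ell$ be the union of all components $p$ of CQs in $q$ that satisfy $Q[p]\subseteq Q'_\ell$ and have the answer variables and the parity type of $q'_\ell$. Assume $\mathcal D\models Q'_\ell(\mathbf a)$. We show that $\mathcal D\models Q[u_\ell](\mathbf a)$.

If $q'_\ell$ is odd, take $p$ from the claim. By Lemma 1, $Q'_\ell$ has no answer on $\mathcal D\times K_2$. Neither has $Q[p]$, and so $p$ is odd and belongs to $u_\ell$. If $q'_\ell$ has a proper 2-coloring $\chi$, apply the claim to $\mathcal D\times K_2$ and the answer that pairs $\mathbf a$ with $\chi(\mathbf x_\ell)$. By Lemma 1, the resulting $p$ belongs to $u_\ell$ and $\mathcal D\models Q[p](\mathbf a)$. ∎

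### B. The Construction of the Query

We now show that there is no other obstruction.

**Proposition 1.** *Let $\mathcal L$ be $\mathcal{ELHI}_\bot$, $\mathcal{ELHI}$, or DL-Lite$^{\mathcal R}$, and let $\mathcal O$ be an $\mathcal L$-ontology. Let $u_1,\dots,u_m\in\mathrm{UCQ}_k$ be uniform and pairwise variable-disjoint. Assume that $k\ge2$, or that $k=1$ and the $u_\ell$ have no loops. Then an OMQ from $(\mathcal L,\mathrm{CQ}_k)$ that is equivalent to $(\mathcal O,\mathbf S,u_1\wedge\dots\wedge u_m)$ can be computed in polynomial time.*

We begin with two normalizations.

- **(N1)** *The left-hand side of every concept inclusion contains a name.* Replace $\top\sqsubseteq D$ by the inclusions $B\sqsubseteq D$, where $B$ ranges over $A$, $\exists r.\top$, and $\exists r^-.\top$ for the names in $\mathcal O$ and $\mathbf S$. A model of the new ontology, restricted to these names, is a model of the old one. Answers are thus unchanged.
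- **(N2)** *All query atoms are binary.* Add $A\sqsubseteq\exists s_A.\top$ with $s_A$ fresh, and replace each atom $A(y)$ by $s_A(y,y')$ with a fresh quantified $y'$. Answers are unchanged, since in any model we may interpret $s_A$ as the identity on $A$. Parity types and the bound $k$ are preserved, and no loop is added to the query.

We treat one uniform UCQ $u=p_1\vee\dots\vee p_n$ with answer variables $\mathbf x$. For several, repeat the construction with disjoint sets of fresh symbols and take the conjunction.

The plan is to build a connected CQ $q^*$ that can be folded into the anonymous part in $n$ ways. The atoms that remain in the $i$-th way express $p_i$. Atoms that share a quantified variable will be unable to use different ways.

**The frame.** Let $\Gamma_i=\Gamma(p_i)$, and obtain $\Gamma_i^+$ by attaching a new pendant vertex $y^+$ to each vertex $y$. Obtain $H_i$ from $\Gamma_i$ by replacing each end of an edge that is an answer variable $x$ with a vertex of its own. We say that this vertex is *anchored at $x$*. Let $\nu_i\colon H_i\to\Gamma_i$ be the map that undoes the replacement.

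Form $H$ from the disjoint union of the $H_i$ by adding edges between different components until the graph is connected. If the $p_i$ are not odd, fix proper 2-colorings of the $\Gamma_i$ that agree on $\mathbf x$. They induce a coloring of the vertices of $H$, and we let the added edges join vertices of different colors. This is possible because every component has an edge.

Let $M=2\max_i|\mathsf{var}(p_i)|+1$. The *frame* $F$ is obtained from $H$ by replacing every edge, including every loop, by a path of length $M$. For each $i$, we define a graph homomorphism $g_i\colon F\to\Gamma_i^+$.

- On the vertices of $H_i$, let $g_i=\nu_i$. Map every vertex anchored at $x$ to $x$. Map each other vertex of $H$ to some vertex of $\Gamma_i$, of the same color in the bipartite case.
- Consider the path that replaces an edge $\{v,v'\}$ of $H_i$, with $y=\nu_i(v)$ and $y'=\nu_i(v')$. Map it to the walk $y,y',y'^+,y',\dots,y'^+,y'$.
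- Map every other path to a walk of length $M$ in $\Gamma_i$ between the images of its ends.

The walks in the last item exist. In the bipartite case, their ends have different colors. In the odd case, the double cover of $\Gamma_i$ is connected. In both cases there is an odd walk of length less than $M$, and it can be lengthened in steps of two.

Call an edge of $F$ *$i$-real* if $g_i$ maps it to an edge of $\Gamma_i$.

**The query.** Replace every edge $\{v,v'\}$ of $F$ by a path $v=z_0,z_1,\dots,z_{2n+3}=v'$. If the edge is $i$-real, call $\{z_{2i},z_{2i+1}\}$ an *$i$-slot*. Connect every vertex anchored at $x$ to $x$ itself by a new path of length 2. The vertices of the resulting graph are the variables of $q^*$, and $\mathbf x$ are its answer variables.

Every atom of $q^*$ has its own fresh role name $t$. An $i$-slot as above carries one atom $t(z_{2i},z_{2i+1})$ for each role $r$ with $r(g_i(v),g_i(v'))\in p_i$. We call $r$ the *source* of this atom. Every other edge carries one atom, oriented arbitrarily.

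For each $i$, we give every variable a level $\lambda_i\in\{0,1,2\}$. Level 0 goes to the answer variables and the ends of $i$-slots. A vertex $v$ of $F$ gets level 2 if $g_i(v)$ lies in $\Gamma_i$, and level 1 otherwise. The remaining variables get level 1 or 2, in such a way that the levels differ by exactly one along every edge that is not an $i$-slot.

This is possible. On an $i$-real edge, the slot has positive even distance from both ends. On any other edge of $F$, the ends have levels 1 and 2 and the path has odd length. On the path from an anchored vertex to its answer variable, the levels are $2,1,0$. For $n=2$ and an edge that is both 1-real and 2-real, the levels of $z_0,\dots,z_7$ are
$$\lambda_1:\ 2,1,\mathbf 0,\mathbf 0,1,2,1,2\qquad\qquad\lambda_2:\ 2,1,2,1,\mathbf 0,\mathbf 0,1,2.$$
The construction has two properties that drive the proof.

- **(L1)** A quantified variable has $\lambda_i$-level 0 for at most one $i$.
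- **(L2)** The quantified variables induce a connected graph, and every atom contains one of them.

**The ontology.** For each $i$, take fresh role names $a_i,b_i$. The ontology $\mathcal O^*$ contains
$$\exists r.\top\sqsubseteq\exists a_i.\top\quad(r\text{ or }r^-\text{ occurs in }p_i),\qquad\exists a_i^-.\top\sqsubseteq\exists b_i.\top .$$
For each $i$ and each atom $t(z,z')$ of $q^*$, it also contains one role inclusion, said to have *index* $i$:

| $(\lambda_i(z),\lambda_i(z'))$ | $(0,1)$ | $(1,0)$ | $(1,2)$ | $(2,1)$ | $(0,0)$ |
|---|---|---|---|---|---|
| inclusion | $a_i\sqsubseteq t$ | $a_i\sqsubseteq t^-$ | $b_i\sqsubseteq t$ | $b_i\sqsubseteq t^-$ | $r\sqsubseteq t$ |

In the last case the atom lies on an $i$-slot, and $r$ is its source. Note that $\mathcal O^*$ is a DL-Lite$^{\mathcal R}$-ontology without $\bot$.

### C. Correctness of the Construction

**Lemma 3.** $(\mathcal O\cup\mathcal O^*,\mathbf S,q^*)\equiv(\mathcal O,\mathbf S,u)$.

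**Proof.** "$\supseteq$". Let $\mathcal J$ be a model of $\mathcal O\cup\mathcal O^*$ and $f$ a homomorphism from $p_i$ to $\mathcal J$. For each variable $y$ of $p_i$, put $y^0=f(y)$. By (N2), there are $y^1,y^2$ with $a_i(y^0,y^1),b_i(y^1,y^2)\in\mathcal J$.

For a vertex $v$ of $F$, let $\rho(v)=y$ if $g_i(v)\in\{y,y^+\}$. The map $\rho$ extends to all variables of $q^*$ so that it is constant along every edge that is not an $i$-slot, and it then fixes $\mathbf x$. By the table, $z\mapsto\rho(z)^{\lambda_i(z)}$ is a homomorphism from $q^*$ to $\mathcal J$. It agrees with $f$ on $\mathbf x$.

"$\subseteq$". Let $\mathcal I\supseteq\mathcal D$ be a model of $\mathcal O$ in which $u(\mathbf a)$ fails. We may assume that $\mathcal I$ uses none of the names $a_i,b_i,t$. For each element $d$ of $\mathcal I$ and each $i$, add new elements $d_i^1,d_i^2$ and the facts $a_i(d,d_i^1)$ and $b_i(d_i^1,d_i^2)$. Then apply the role inclusions of $\mathcal O^*$. By (N1), the result $\mathcal J$ is a model of $\mathcal O\cup\mathcal O^*$. Put $d_i^0=d$, and call $d$ the *root* of the elements $d_i^j$.

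Suppose that $h$ is a homomorphism from $q^*$ to $\mathcal J$ with $h(\mathbf x)=\mathbf a$. Call a variable $z$ *$i$-placed* if $h(z)=d_i^{\lambda_i(z)}$ for some $d$. A quantified variable is $i$-placed for at most one $i$. This is clear if $h(z)$ is a new element, and follows from (L1) otherwise.

The image of each atom is produced by a role inclusion of some index $i$. Since the role name of the atom occurs in no other atom, both of its variables are then $i$-placed. By (L2), the index $i$ is the same for all atoms. Consequently:

- the root of $h(z)$ is constant along every edge that is not an $i$-slot;
- $r(h(z),h(z'))\in\mathcal I$ for every atom $t(z,z')$ with source $r$ on an $i$-slot.

For a vertex $v$ of $H_i$, let $f(\nu_i(v))$ be the root of $h(v)$. If $v$ is anchored at $x$, this root is $h(x)$. Thus $f$ is well defined and $f(\mathbf x)=\mathbf a$.

Now take an edge of $H_i$ whose ends have the $\nu_i$-images $y,y'$. The path of $F$ that replaces it has exactly one $i$-real edge, and $g_i$ maps that edge to $y,y'$. The ends of its $i$-slot are therefore mapped by $h$ to $f(y)$ and $f(y')$. Hence $r(f(y),f(y'))\in\mathcal I$ for all roles $r$ with $r(y,y')\in p_i$. So $f$ is a homomorphism from $p_i$ to $\mathcal I$, a contradiction. ∎

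**Proof of Proposition 1.** The proof of Lemma 3 also applies to conjunctions, if we add the new elements for all $u_\ell$ to $\mathcal J$. The construction takes polynomial time.

It remains to bound the tree width. The graph $H$ arises from the quantified parts of the $\Gamma_i$ and some isolated vertices by adding edges between different components. The quantified part of $\Gamma(q^*)$ arises from $H$ by subdividing edges and adding pendant vertices. These steps preserve the bound $k$, except that a loop becomes a cycle attached at a single vertex. Such cycles have tree width 2. ∎

**Proof of Theorem 2.** Only "if" needs an argument. If $Q$ is empty, replace $q$ by a conjunction of unary atoms with a fresh concept name. Otherwise, Theorem 1 yields an equivalent $(\mathcal O,\mathbf S,q_k)$ with $q_k\in\mathrm{UCQ}_k$. Apply Lemma 2 to this OMQ, with $Q$ in the role of $Q'$. The resulting $u_\ell$ are in UCQ$_k$, and they have no loops if $\Gamma(q)$ is bipartite. Now apply Proposition 1. ∎

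**Proof of Theorem 3.** Every database is consistent with every $\mathcal{ELHI}$-ontology. So "$1\Rightarrow2$" is Lemma 2, and "$2\Rightarrow1$" is Proposition 1 with $k$ large enough. Up to renaming and repetition, there are finitely many candidate decompositions, and each can be checked by two containment tests. For the last statement, use Theorem 1 before applying Lemma 2. ∎

**Proof of Corollary 2.** If $q$ is uniform, apply Proposition 1. Conversely, let $u_1,\dots,u_m$ be a uniform decomposition. Then $u_1$ consists of CQs from $q$ and contains $q$. So every CQ in $q$ is contained in a CQ in $u_1$ [12], and hence is one of them. ∎

### D. Tree Width One

Loops do not count towards tree width, but the cycles that replace them do. This loss cannot be avoided.

**Proposition 2.** *There is a UCQ$_1$-equivalent Boolean OMQ in $(\text{DL-Lite}^{\mathcal R},\mathrm{CQ})$ that is not CQ$_1$-equivalent in $\mathcal{ELHI}_\bot$.*

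**Proof.** The UCQ $u=\exists x\,(A(x)\wedge r(x,x))\vee\exists x\,(B(x)\wedge s(x,x))$ over $\mathbf S=\{A,B,r,s\}$ is uniform. By Proposition 1, it is equivalent to an OMQ from $(\text{DL-Lite}^{\mathcal R},\mathrm{CQ}_2)$.

Suppose that it is also equivalent to some $(\mathcal O',\mathbf S,q')$ with $q'\in\mathrm{CQ}_1$. Let $\mathcal D_1=\{A(a),r(a,a)\}$ and $\mathcal D_2=\{B(b),s(b,b)\}$. Their double covers falsify $u$, so both databases are consistent with $\mathcal O'$ by Lemma 1. Thus there are homomorphisms $h_j\colon q'\to\mathsf{ch}_{\mathcal O'}(\mathcal D_j)$.

By (C3), every atom $t(z,z)$ of $q'$ has $h_1(z)=a$ and $h_2(z)=b$, and $t(b,b)$ follows from $s(b,b)$ by role inclusions. Apart from loops, $\Gamma(q')$ is a forest and has a proper 2-coloring $\chi$. Obtain $\mathcal D$ from $\mathcal D_1\times K_2$ by adding an $s$-loop to both constants. Then $z\mapsto(h_1(z),\chi(z))$ is a homomorphism from $q'$ to $\mathsf{ch}_{\mathcal O'}(\mathcal D)$. But $\mathcal D$ falsifies $u$. ∎

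## IV. Without Inverse Roles

Without inverse roles, the anonymous part consists of directed trees, and the ontology can no longer keep distant choices consistent.

**Theorem 4.** *For every $k\ge1$, there is a UCQ$_1$-equivalent Boolean OMQ $Q_k\in(\mathcal{EL},\mathrm{CQ})$ that is not CQ$_k$-equivalent in $\mathcal{ELH}^{dr}_\bot$. Its ontology consists of inclusions between concept names.*

Let $n=k+1$. Here and in Section V-B, $i$ ranges over $\{1,\dots,n\}$ and $\beta,\gamma$ range over $\{0,1\}^n$. We use the following observation.

> $(*)$ If an index $i(\beta)$ is chosen for every $\beta$, then there are $\beta,\gamma$ and $i$ with $i(\beta)=i(\gamma)=i$, $\beta_i=0$, and $\gamma_i=1$.

Otherwise, for each $i$ there is a bit $\delta_i$ such that no $\beta$ has $i(\beta)=i$ and $\beta_i=\delta_i$. The vector $\beta=\delta$ contradicts this.

Fix a role name $e$, and write $\mathsf{link}(x,y)$ for $e(x,x)\wedge e(x,y)\wedge e(y,x)\wedge e(y,y)$. The schema of $Q_k$ consists of $e$ and concept names $B_{i,0},B_{i,1}$. Its ontology contains $B_{i,\beta_i}\sqsubseteq A_\beta$ for all $i,\beta$. Its CQ has the atoms $A_\beta(z_\beta)$ and $e(z_\beta,z_\gamma)$ for all $\beta,\gamma$, including $\beta=\gamma$.

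**Proof of Theorem 4.** The OMQ $Q_k$ is equivalent to the UCQ$_1$
$$\bigvee_i\exists x\exists y\,\big(B_{i,0}(x)\wedge B_{i,1}(y)\wedge\mathsf{link}(x,y)\big).$$
One containment is $(*)$. For the other, send $z_\beta$ to $x$ if $\beta_i=0$, and to $y$ otherwise.

Suppose that $Q_k\equiv(\mathcal O',\mathbf S,q')\in(\mathcal{ELH}^{dr}_\bot,\mathrm{CQ}_k)$. Let $\mathcal D_i$ be the $i$-th disjunct, viewed as a database. Since $\mathcal D_i\times K_2$ falsifies $Q_k$, Lemma 1 shows that $\mathcal D_i$ is consistent with $\mathcal O'$. So there is a homomorphism $h_i\colon q'\to\mathsf{ch}_{\mathcal O'}(\mathcal D_i)$.

Let $V$ be the set of variables that at least one $h_i$ maps to a constant of $\mathcal D_i$. By (C3), if $t(z,z')\in q'$ and $z'\in V$, then $z\in V$ and $\mathcal O'$ entails $e\sqsubseteq t$. For a component $W$ of $\Gamma(q')-V$, let $\partial W\subseteq V$ be its set of neighbors. All atoms between $\partial W$ and $W$ lead into $W$.

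*Claim.* Every $h_i$ is constant on $\partial W$.

The set $h_i(W)$ is a connected set of fresh constants, and the depth of the image grows by one along each atom inside $W$. Hence the set $W_0\subseteq W$ of variables whose image has minimum depth does not depend on $i$. A connected subset of a tree has only one element of minimum depth, so $h_i$ is constant on $W_0$. Let $t(z,z')\in q'$ with $z\in\partial W$ and $z'\in W$. For some $j$, $h_j(z)$ is a database constant, so $h_j(z')$ has depth 1 and $z'\in W_0$. For every $i$, the image $h_i(z)$ is thus the parent of the single element of $h_i(W_0)$. This proves the claim.

Take the least equivalence relation on $V$ that identifies the members of each $\partial W$. Every $h_i$ is constant on its classes. Join two distinct classes if an atom connects them. The resulting graph is a minor of $\Gamma(q')$, so it has a proper coloring $c$ with colors $1,\dots,n$.

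Call a class $C$ *looped* if some binary atom has both of its variables in $C$. Since fresh constants have no loops, $h_i(C)$ is then a database constant for *every* $i$. Put $i(C)=c(C)$ for looped classes. For the others, choose any $i(C)$ such that $h_{i(C)}(C)$ is a database constant. Let $\mathcal D$ consist of

- the facts $e(C,C')$, for all atoms $t(z,z')\in q'$ with $z\in C$ and $z'\in C'$;
- for each class $C$, a fresh copy of $\mathcal D_{i(C)}\times K_2$ in which $(h_{i(C)}(C),0)$ is identified with $C$;
- one further disjoint copy of $\mathcal D_1\times K_2$.

We map $q'$ to $\mathsf{ch}_{\mathcal O'}(\mathcal D)$. Send each variable in $V$ to its class, which satisfies the binary atoms on $V$. By Lemma 1, $C$ has all concept names of $h_{i(C)}(C)$, and a copy of the tree of fresh constants below it. This satisfies the unary atoms on $V$, and it lets us map every $W$ with $\emptyset\ne\partial W\subseteq C$ as $h_{i(C)}$ does. If $\partial W=\emptyset$, we follow $h_1$ below the further copy. Thus $\mathcal D\models Q_k$.

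However, only looped classes have a loop in $\mathcal D$. Each such $C$ satisfies exactly one $B_{i,b}$, and there $i=c(C)$. Since $c$ is proper, $\mathcal D$ satisfies none of the disjuncts above, a contradiction. ∎

The ontology of $Q_k$ is also in DL-Lite$^{\mathcal R}$. By Theorem 2, changing it within DL-Lite$^{\mathcal R}$ lowers the tree width needed by a single CQ from more than $k$ to at most 2.

## V. Preserving the Ontology

We now keep the ontology fixed while rewriting the query. For unions this makes no difference, by Theorem 1. For single CQs it costs decidability.

**Theorem 5.** *For every $k\ge1$, CQ$_k$-equivalence while preserving the ontology is undecidable for Boolean OMQs from*

1. *$(\text{DL-Lite}^{\mathcal R},\mathrm{CQ})$;*
2. *$(\mathcal{EL},\mathrm{CQ})$, even with a single role name.*

*Both statements hold even if the input is promised to be CQ$_1$-equivalent in the respective DL.*

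Each candidate CQ can be checked by containment tests. We therefore also obtain the following.

**Corollary 3.** *Fix $k\ge1$ and either of these two OMQ languages. No computable function of the size of an OMQ bounds the size of a smallest equivalent CQ$_k$ under the same ontology, whenever one exists.*

### A. The Case of DL-Lite$^{\mathcal R}$

We reduce from the halting problem for deterministic two-counter machines $\mathcal M$ started with empty counters. The reduction has two parts, over disjoint signatures $\Sigma_1$ and $\Sigma_2$. The first supplies a CQ that is always available but has large tree width. The second supplies an alternative of tree width 1 iff $\mathcal M$ halts.

**The query.** We use the classical lists from which a complete bipartite graph cannot be colored [8]. Let $L,L'$ range over the $(k+1)$-element subsets of $\{1,\dots,2k+1\}$. The Boolean CQ $q$ has the atoms $X_L(x_L)$, $Y_L(y_L)$, and $e(x_L,y_{L'})$ for all $L,L'$. Let $\Sigma_1$ be its signature. Obtain the star $F_1$ from $q$ by identifying all $x_L$, and the star $F_2$ by identifying all $y_L$.

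Let $T_1$ have the elements $1,\dots,2k+1$, the facts $X_L(c)$ and $Y_L(c)$ for $c\in L$, and the facts $e(c,c')$ for $c\ne c'$.

**Lemma 4.** *The CQ $q$ does not map to $T_1$. Every Boolean CQ$_k$ that maps to both $F_1$ and $F_2$ maps to $T_1$.*

**Proof.** The images of the $x_L$ would meet every $L$, so there would be at least $k+1$ of them. They would include some $L'$, leaving no image for $y_{L'}$.

A CQ that maps to $F_1$ and $F_2$ has no loops and at most one unary atom per variable. A homomorphism to $T_1$ is then a proper coloring from lists of size at least $k+1$. Such a coloring exists for tree width at most $k$. ∎

**The machine.** Let $\Sigma_2$ consist of concept names $Z_1,Z_2$ and role names $m_\delta$ for $\delta\in\{-1,1\}^2$. For $j\in\{1,2\}$, let $N_j$ have domain $\mathbb N$ and the facts
$$Z_j(0),\qquad Z_{3-j}(c)\ \ (c\in\mathbb N),\qquad m_\delta(c,c+\delta_j)\ \ (c,\,c+\delta_j\in\mathbb N).$$
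A *walk* in a $\Sigma_2$-interpretation spells a word over $\Sigma_2$. A role name moves forward along an edge with that name. A concept name stays at the current element and must hold there.

Let $\mathfrak A$ be a finite automaton that reads $Z_1Z_2$, then follows the control graph of $\mathcal M$, and accepts at the halting instruction. For the first counter, it reads $m_{(1,1)}m_{(1,-1)}$ for an increment, $m_{(-1,1)}m_{(-1,-1)}$ for a decrement, and $Z_1$ for a successful zero test. The second counter is treated symmetrically. After each instruction, the position in $N_j$ is twice the value of counter $j$. Hence $\mathcal M$ halts iff some accepted word is spelled by a walk in $N_1$ and by a walk in $N_2$.

The elements of $T_2$ are the sets $P$ of states of $\mathfrak A$ that contain the initial state and no final state. Put $Z_j(P)\in T_2$ if $P$ is closed under $Z_j$-transitions. Put $m_\delta(P,P')\in T_2$ if $P'$ contains all $m_\delta$-successors of states in $P$.

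A $\Sigma_2$-CQ maps to $T_2$ iff none of its walks spells an accepted word. Indeed, under any homomorphism, the image of a variable $z$ contains all states reached by walks that end in $z$. Conversely, if none of these states is final, then mapping each $z$ to exactly this set is a homomorphism.

**The ontology.** Put $\Sigma=\Sigma_1\cup\Sigma_2$, $T=T_1\uplus T_2$, and $U_j=F_j\uplus N_j$. The schema $\mathbf S$ is disjoint from $\Sigma$. It consists of concept names $G_1,G_2$, a concept name $C_d$ for each element $d$ of $T$, and a role name $r_{d,d'}$ for each fact $r(d,d')\in T$. The ontology $\mathcal O$ contains
$$C_d\sqsubseteq A\ \ (A(d)\in T),\qquad C_d\sqcap C_{d'}\sqsubseteq\bot\ \ (d\ne d'),$$
$$r_{d,d'}\sqsubseteq r,\qquad\exists r_{d,d'}.\top\sqsubseteq C_d,\qquad\exists r_{d,d'}^-.\top\sqsubseteq C_{d'}.$$
In addition, $G_j$ generates $U_j$. For a set $R$ of roles, let $B\sqsubseteq\exists R.(A_1\sqcap\dots\sqcap A_s)$ abbreviate the inclusions $B\sqsubseteq\exists g.\top$, $g\sqsubseteq r$ for $r\in R$, and $\exists g^-.\top\sqsubseteq A_l$ for $l\le s$. Here $g$ is a new role name each time. With fresh concept names $E_j,I_j$, we add for all $L$ and $j$:
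$$\begin{array}{ll}
G_1\sqsubseteq\exists\emptyset.(E_1\sqcap\textstyle\bigsqcap_{L'}X_{L'}),&E_1\sqsubseteq\exists\{e\}.Y_L,\\
G_2\sqsubseteq\exists\emptyset.(E_2\sqcap\textstyle\bigsqcap_{L'}Y_{L'}),&E_2\sqsubseteq\exists\{e^-\}.X_L,\\
G_j\sqsubseteq\exists\emptyset.(I_j\sqcap Z_1\sqcap Z_2),&I_j\sqsubseteq\exists R_j.(I_j\sqcap Z_{3-j}),
\end{array}$$
where $R_j=\{m_\delta\mid\delta_j=1\}\cup\{m_\delta^-\mid\delta_j=-1\}$. Let $Q=(\mathcal O,\mathbf S,q)$.

**Lemma 5.** *An $\mathbf S$-database satisfies $Q$ iff it is inconsistent or contains a fact $G_j(a)$. A Boolean CQ $q'$ satisfies $(\mathcal O,\mathbf S,q')\equiv Q$ iff it maps to $U_1$ and to $U_2$, but not to $T$.*

**Proof.** Let $\mathcal D$ be consistent, and consider the $\Sigma$-facts of its chase. Each constant of $\mathcal D$ that occurs in such a fact satisfies exactly one $C_d$. So the $\Sigma$-facts on these constants map to $T$. The other $\Sigma$-facts form, for each $G_j(a)\in\mathcal D$, a separate part that is homomorphically equivalent to $U_j$. A CQ that maps to $U_1$ and $U_2$, but not to $T$, therefore holds in the chase iff $\mathcal D$ contains some $G_j(a)$. By Lemma 4, $q$ is such a CQ. This proves the first statement and the "if" direction.

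Now let $(\mathcal O,\mathbf S,q')\equiv Q$. The chases of $\{G_1(a)\}$ and $\{G_2(a)\}$ share only symbols from $\Sigma$, so $q'$ maps to $U_1$ and $U_2$. The database that consists of all facts $C_d(d)$ and $r_{d,d'}(d,d')$ is consistent and falsifies $Q$. Its chase contains $T$, so $q'$ does not map to $T$. ∎

**Proof of Point 1 of Theorem 5.** Adding $G_1\sqsubseteq G$ and $G_2\sqsubseteq G$, with $G$ fresh, lets us express $Q$ by $\exists x\,G(x)$. So the promise holds.

If $\mathcal M$ halts, take the path-shaped CQ that spells its computation. It maps to $N_1$ and $N_2$, but not to $T$. By Lemma 5, it can replace $q$.

Conversely, assume that $q'\in\mathrm{CQ}_k$ can replace $q$. Some component $p$ of $q'$ does not map to $T$. Since $p$ is connected and the signatures are disjoint, it maps to both $F_1$ and $F_2$, or to both $N_1$ and $N_2$. Lemma 4 excludes the first case. In the second case, $p$ has a walk that spells an accepted word, because it does not map to $T_2$. So $N_1$ and $N_2$ have such walks too, and $\mathcal M$ halts. ∎

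### B. The Case of $\mathcal{EL}$

The previous reduction walks up and down in the anonymous part, which $\mathcal{EL}$ does not allow. We use recursion instead.

Let $\Delta$ be a non-empty finite alphabet, $\Delta'=\Delta\uplus\{\vdash,\dashv,\#\}$, and $\Lambda=\Delta'\times\Delta'\times\{0,1\}$. For $u_1,u_2\in\Delta^*$, a *$(u_1,u_2)$-word* is a word over $\Lambda$ whose three tracks are
$${\vdash}\,u_1\,{\dashv}\,\#\cdots\#,\qquad\#^s\,{\vdash}\,u_2\,{\dashv}\ \text{ with $s$ odd},\qquad1010\cdots.$$
The next lemma is a variant of the shift problem of Endrullis, Shallit and Smith [7], and it is proved in the same way.

**Lemma 6.** *Given a finite automaton $\mathfrak A$ over $\Lambda$ that accepts only words of this form, it is undecidable whether $\mathfrak A$ accepts a $(u,u)$-word for some $u$.*

**Proof.** Given a deterministic Turing machine, let $\diamond$ be a separator. Let $\mathfrak A$ accept the $(c_0\diamond\dots\diamond c_m,\ d_0\diamond\dots\diamond d_m)$-words in which

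- $c_0$ is the initial configuration, padded with blanks to any even length, and $s=|c_0|+1$;
- each $c_{j+1}$ is the successor configuration of $d_j$ and has the same length;
- $d_m$ is a halting configuration.

This language is regular, because $c_0$ is aligned with the $\#$-prefix and $c_{j+1}$ is aligned with $d_j$. It contains a $(u,u)$-word iff the machine halts. ∎

**The OMQ.** Fix $\mathfrak A$, with initial state $s_0$, and let $n=k+1$. We treat each $X\in\Lambda\cup\{\mathsf{Start}\}$ as a concept name and add a copy $X'$. The schema $\mathbf S$ consists of $e$, $V_0$, $V_1$, $\mathsf{Cut}$, all $B_{i,b}$, and all $X'$. For $a\in\Delta'$ and $\pi\in\{0,1\}$, we use the abbreviations
$$\mathsf{Tr}^1_{a,\pi}=\bigsqcap_{b\in\Delta'}(a,b,\pi)',\qquad\mathsf{Tr}^2_{a,\pi}=\bigsqcap_{b\in\Delta'}(b,a,1-\pi)',$$
$$\mathsf{Root}=V_0\sqcap\mathsf{Tr}^2_{\#,0}\sqcap\mathsf{Tr}^2_{\#,1}\sqcap\exists e.\mathsf{Ok}_{\vdash,1}.$$
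An element labeled $\mathsf{Tr}^t_{a,\pi}$, at a depth of parity $\pi$, will check that track $t$ has the letter $a$. The ontology $\mathcal O$ consists of the following inclusions, for all $i$, $\beta$, $\pi$, $\lambda\in\Lambda$, $a\in\Delta\cup\{\vdash\}$, and $t\in\{1,2\}$.

1. $B_{i,\beta_i}\sqsubseteq A_\beta$ and $K_i\sqcap V_{\beta_i}\sqsubseteq A_\beta$.
2. $B_{i,0}\sqcap\exists e.B_{i,1}\sqsubseteq K_i$ and $\exists e.K_i\sqsubseteq K_i$.
3. $X'\sqsubseteq X$ and $K_i\sqsubseteq X$, for $X\in\Lambda\cup\{\mathsf{Start}\}$.
4. $\exists e.(\lambda'\sqcap P_{s_2})\sqsubseteq P_{s_1}$ for each transition $(s_1,\lambda,s_2)$ of $\mathfrak A$, and also $\exists e.\lambda'\sqsubseteq P_{s_1}$ if $s_2$ is final. Moreover, $\mathsf{Start}'\sqcap P_{s_0}\sqsubseteq K_1$.
5. $\mathsf{Cut}\sqsubseteq\lambda'\sqcap\mathsf{Ok}_{a,\pi}\sqcap\exists e.\mathsf{Cut}$.
6. $\mathsf{Tr}^1_{a,\pi}\sqcap\mathsf{Tr}^2_{a,\pi}\sqcap\exists e.(\mathsf{Tr}^t_{\dashv,1-\pi}\sqcap\exists e.\mathsf{Cut})\sqcap\bigsqcap_{b\in\Delta}\exists e.\mathsf{Ok}_{b,1-\pi}\sqsubseteq\mathsf{Ok}_{a,\pi}$.
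7. $\mathsf{Root}\sqsubseteq\mathsf{Start}\sqcap A_\beta$.

Intuitively, $\mathsf{Root}$ describes a tree of all words in ${\vdash}\Delta^*$. At each node, the database chooses which of the two tracks may end there. The concept $\mathsf{Cut}$ allows the database to truncate the tree.

The Boolean CQ $q$ has the variables $x$, $y$, and all $z_\beta$. Its atoms are $V_0(x)$, $V_1(y)$, all $A_\beta(z_\beta)$, and $e(z,z')$ for all variables $z,z'$, including $z=z'$. Let $Q=(\mathcal O,\mathbf S,q)$. Call an element of a chase *special* if it satisfies $\mathsf{Root}$ or some $K_i$.

**Lemma 7.** *$\mathcal D\models Q$ iff $\mathsf{ch}_{\mathcal O}(\mathcal D)$ has elements $d,d'$ such that $\mathsf{link}(d,d')$, $V_0(d)$, and $V_1(d')$ hold and $d$ is special.*

**Proof.** "If". Map $x$ to $d$ and $y$ to $d'$. If $d$ satisfies $\mathsf{Root}$, map all $z_\beta$ to $d$. If $d$ satisfies $K_i$, then so does $d'$. In that case, map $z_\beta$ to $d$ if $\beta_i=0$, and to $d'$ otherwise.

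"Only if". Let $h$ be a homomorphism from $q$ to the chase, and put $d'=h(y)$. If some $h(z_\beta)$ satisfies $\mathsf{Root}$, take it as $d$. Otherwise, each $h(z_\beta)$ satisfies some $K_i$ or some $B_{i,\beta_i}$. By $(*)$ and inclusions 2, $h(x)$ then satisfies some $K_i$. Take $d=h(x)$. ∎

Adding a concept name for the special elements thus turns $Q$ into an OMQ from $(\mathcal{EL},\mathrm{CQ}_1)$, so the promise holds. The question is whether a query can do without that name. For a word $w=w_1\cdots w_\ell$ over $\Lambda$, let
$$p_w(x_0)=\exists x_1\cdots\exists x_\ell\ \Big(\mathsf{Start}(x_0)\wedge\bigwedge_{j=1}^{\ell}\big(e(x_{j-1},x_j)\wedge w_j(x_j)\big)\Big).$$

**Lemma 8.** *Let $w$ be a $(u,u)$-word accepted by $\mathfrak A$, and let $d$ be an element with an $e$-loop in the chase of an $\mathbf S$-database. Then $d$ is special iff $p_w(d)$ holds.*

**Proof.** "If". Take a path from $d$ that witnesses $p_w(d)$. If some $K_i$ holds on it, then $K_i$ holds at $d$. Otherwise, the labels $w_j$ on the path stem from labels $w_j'$, so $d$ satisfies $P_{s_0}$. It does not satisfy $\mathsf{Start}'$, as that would give $K_1(d)$. So $\mathsf{Start}(d)$ stems from inclusion 7, and $d$ satisfies $\mathsf{Root}$.

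"Only if". If $d$ satisfies some $K_i$, map all variables to $d$. Now assume that $d$ satisfies $\mathsf{Root}$, and write ${\vdash}u=a_1\cdots a_r$. Only inclusions 5 and 6 derive $\mathsf{Ok}$-facts. We can therefore follow an $e$-path $d,d_1,d_2,\dots$ on which $d_j$ satisfies $\mathsf{Ok}_{a_j,\,j\bmod2}$, until we reach an instance of $\mathsf{Cut}$ or $d_r$. Every $d_j$ that is not in $\mathsf{Cut}$ satisfies the left-hand side of inclusion 6, for $a=a_j$, $\pi=j\bmod 2$, and some $t$.

If some $d_j$ is in $\mathsf{Cut}$, map $x_1,\dots,x_j$ to $d_1,\dots,d_j$. The remaining variables go to the infinite $\mathsf{Cut}$-path below $d_j$, which carries all labels. Otherwise, $d_r$ has a successor $g$ in $\mathsf{Tr}^t_{\dashv,\,(r+1)\bmod2}\sqcap\exists e.\mathsf{Cut}$.

- If $t=1$, map $x_1,\dots,x_{r+1}$ to $d_1,\dots,d_r,g$, and continue on the $\mathsf{Cut}$-path. The labels match because of the first track.
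- If $t=2$, map $x_1,\dots,x_s$ to $d$, using the loop, and the remaining $r+1$ variables to $d_1,\dots,d_r,g$. Since $s$ is odd, the labels match because of the second track. ∎

**Lemma 9.** *If $w$ is a $(u_1,u_2)$-word with $u_1\ne u_2$, then there is an $\mathbf S$-database $\mathcal D$ such that $\mathcal D\models Q$ and $p_w$ has no match in $\mathsf{ch}_{\mathcal O}(\mathcal D)$.*

**Proof.** Let $\ell=|w|$. Start with $\mathsf{link}(d,d')$, $V_0(d)$, and $V_1(d')$, and label $d$ with $\mathsf{Tr}^2_{\#,0}$ and $\mathsf{Tr}^2_{\#,1}$. Add a constant $[v]$ for each $v\in{\vdash}\Delta^*$ with $|v|\le\ell+1$, and the edges $e(d,[\vdash])$ and $e([v],[vb])$ for $b\in\Delta$. If $|v|=\ell+1$, label $[v]$ with $\mathsf{Cut}$.

If $|v|\le\ell$, let $a$ be the last letter of $v$ and $\pi=|v|\bmod2$. Label $[v]$ with $\mathsf{Tr}^1_{a,\pi}$ and $\mathsf{Tr}^2_{a,\pi}$. Give it a further successor $g_v$, which is labeled $\mathsf{Tr}^t_{\dashv,1-\pi}$ and has a successor labeled $\mathsf{Cut}$. Here $t=2$ if $v={\vdash}u_1$, and $t=1$ otherwise.

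By induction from the leaves, $d$ satisfies $\mathsf{Root}$ in the chase, so $\mathcal D\models Q$. No $K_i$ is derived. Hence $\mathsf{Start}$ holds only at $d$, and each $\lambda$ holds only where $\lambda'$ does.

Suppose that $p_w$ has a match. It maps $x_0$ to $d$, and it avoids $d'$, which has no label from $\Lambda$. It must leave $d$, since the second track is not in $\#^*$. So for some $\sigma\ge0$, it maps $x_0,\dots,x_\sigma$ to $d$, and each $x_{\sigma+j}$ to depth $j\le\ell$ below $d$.

If $\sigma$ is even, the third track permits only $\mathsf{Tr}^1$-labels at the constants $[v]$ and $g_v$. The first track then has $\vdash$ at position $\sigma+1$, so $\sigma=0$. The match follows the first track to $[{\vdash}u_1]$. There, no successor has a $\mathsf{Tr}^1$-label for $\dashv$.

If $\sigma$ is odd, only $\mathsf{Tr}^2$-labels are permitted, so $\sigma=s$. The match follows the second track to $[{\vdash}u_2]$. As $u_2\ne u_1$, no successor has a $\mathsf{Tr}^2$-label for $\dashv$. Both cases are contradictory. ∎

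**Proof of Point 2 of Theorem 5.** Assume that $\mathfrak A$ accepts a $(u,u)$-word $w$. By Lemmas 7 and 8, $q$ can be replaced by
$$\exists x\exists y\,\big(\mathsf{link}(x,y)\wedge V_0(x)\wedge V_1(y)\wedge p_w(x)\big),$$
which has tree width 1.

Conversely, let $(\mathcal O,\mathbf S,q')\equiv Q$ with $q'\in\mathrm{CQ}_k$. Let $\mathcal D_i$ consist of $\mathsf{link}(0,1)$, $V_0(0)$, $V_1(1)$, $B_{i,0}(0)$, and $B_{i,1}(1)$. Then $\mathcal D_i\models Q$. The chase adds $K_i$, $\mathsf{Start}$, and all $\lambda\in\Lambda$ at both constants, adds each $A_\beta$ at the constant $\beta_i$, and adds nothing else.

The CQ $q'$ maps to all these chases, and $n\ge2$. So it uses only $e$, $V_0$, $V_1$, $\mathsf{Start}$, the $A_\beta$, and the letters in $\Lambda$. Moreover, no variable has two different labels $A_\beta$, because $A_\beta(z)$ forces the image $\beta_i$ in the $i$-th chase.

Take a coloring $c$ of the variables of $q'$ with $1,\dots,n$ in which distinct adjacent variables have different colors. Turn $q'$ into an $\mathbf S$-database $\mathcal D$ as follows. Replace each $A_\beta(z)$ by $B_{c(z),\,\beta_{c(z)}}(z)$, and each $X(z)$ with $X\in\Lambda\cup\{\mathsf{Start}\}$ by $X'(z)$. Then $q'$ holds in $\mathsf{ch}_{\mathcal O}(\mathcal D)$. Hence $\mathcal D\models Q$, and the chase contains a special element.

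Since $\mathcal D$ has no $\mathsf{Cut}$-fact and $\Delta\ne\emptyset$, inclusions 5 and 6 never apply, and $\mathsf{Root}$ holds nowhere. By the choice of $c$, the concept $B_{i,0}\sqcap\exists e.B_{i,1}$ has no instance either. So the first $K_i$-fact is derived by $\mathsf{Start}'\sqcap P_{s_0}\sqsubseteq K_1$. This means that $p_w$ has a match in $q'$, for some word $w$ accepted by $\mathfrak A$.

Consequently, $p_w$ has a match in the chase of every database that satisfies $Q$. By Lemma 9, $w$ is a $(u,u)$-word. Lemma 6 completes the proof. ∎

## VI. Conclusion

For unions of tree-like CQs, the freedom to change the ontology is irrelevant. For single CQs of tree width $k\ge2$, it separates a decidable problem from an undecidable one: in DL-Lite$^{\mathcal R}$ and $\mathcal{ELHI}_\bot$, a CQ-based OMQ needs no union if the ontology may change, while no algorithm can tell whether it needs one if the ontology is kept.

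Three cases in which the ontology may change remain open. Our construction uses role inclusions, and we do not know whether Theorem 2 holds within $\mathcal{ELI}$. We also leave open whether CQ$_k$-equivalence in $\mathcal{EL}$ is decidable, and whether CQ$_1$-equivalence in $\mathcal{ELHI}_\bot$ is decidable for non-bipartite CQs. By Theorem 4 and Proposition 2, both problems differ from their versions for unions.
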